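\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{Existence of Weakly Overtaking Optimal Controls for Linear Time-Invariant Systems without Dominating Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinite horizon problems in which finitely many inputs drive a linear time-invariant system and the payoff is linear in its state and inputs. The system may be infinite-dimensional and may grow at any exponential rate, so the payoff can diverge or oscillate. We prove that a weakly overtaking optimal solution exists at every positive discount rate whenever the admissible inputs form a bounded weakly* closed set. The inputs may thus be produced by a nonlinear control system with state constraints. If the input ranges freely over a compact set, a lexicographic maximum principle gives a constant solution. At zero discount, existence holds for all systems if and only if the convex hull of this set is a polytope. For ordinary differential equations every compact set is allowed at zero discount, and the constant solutions are characterized explicitly.
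\end{abstract}

\section{Introduction}\label{sec:intro}

Models of economic dynamics often lead to payoff integrals that do not converge. Controls are then compared by the payoffs accumulated up to time $T$. A control is \emph{weakly overtaking optimal} (WOO) if no other control eventually stays ahead of it by a fixed margin.

Necessary conditions for this criterion are well developed. When the discount dominates the growth of the system, the adjoint variable is given by the Cauchy-type formula \cite{AK,AV}
\begin{equation}\label{eq:cauchy}
\psi(\tau)=\lim_{T\to\infty}\hat J_x(\tau,T),
\end{equation}
where $\hat J_x(\tau,T)$ is the gradient of the payoff on $[\tau,T]$ with respect to the state at time $\tau$. Belyakov \cite{B15} allows $\hat J_x$ to oscillate boundedly. Under further assumptions, which hold for problems linear in an unconstrained state, he obtains for the Hamiltonian $\Ham$ the condition
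\begin{equation}\label{eq:bel}
\liminf_{T\to\infty}\Big(\Ham(\hat x(\tau),u,\tau,\hat J_x(\tau,T))-\Ham(\hat x(\tau),\hat u(\tau),\tau,\hat J_x(\tau,T))\Big)\le0 .
\end{equation}
Necessary conditions free of asymptotic assumptions are proved in \cite{Kh19}, and a sufficient condition is given in \cite{B19}.

These results do not say whether there is a solution to select once the discount ceases to dominate. The standard existence theorems are of two kinds. Those of the first kind, see \cite{Balder,Baum,DK,Kh11}, need a uniform estimate for the tails of the payoff, such as
\begin{equation}\label{eq:tail}
J(u,T')-J(u,T)\le\omega(T)\quad\text{for all $u$ and all $T'>T$},\qquad \omega(T)\to0 .
\end{equation}
Those of the second kind, see \cite{Brock,BH,CHL}, rely on a turnpike, relative to which all payoffs are bounded above. Neither kind applies when differences of payoffs grow exponentially and change sign. Even for the undamped oscillator, weak overtaking optimality is verified in \cite{B15} by a computation special to that example.

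This paper shows that the oscillator is an instance of a general fact. For a linear time-invariant system with finitely many inputs, at most exponential growth and a linear payoff, we prove the following.
\begin{enumerate}
\item At any positive discount rate, every bounded weakly* closed set of inputs contains a WOO input (Theorem~\ref{t:main}). The discount rate need not be related to the growth rate of the system. The inputs may come from a bounded nonlinear control system with the usual convexity property (Corollary~\ref{c:nonlin}).
\item If the only constraint is $v(t)\in V$ with $V$ compact, then a WOO input exists for all such systems exactly when the discount rate is positive, or it is zero and $\co V$ is a polytope, or $V$ is a point. It can then be taken constant (Theorem~\ref{t:const}).
\item For ordinary differential equations, a constant WOO input exists for every compact $V$ and every nonnegative discount rate. All constant WOO inputs are found by continuing (\ref{eq:cauchy}) analytically in the discount rate (Proposition~\ref{p:laurent}).
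\end{enumerate}
To our knowledge these results are new. Example~\ref{ex:sharp} shows that the first one fails for concave payoffs and for time-varying linear systems.

The proofs use the commutativity of convolution in place of (\ref{eq:tail}). Several ingredients are borrowed. Lexicographic maximization of Laurent coefficients comes from the theory of finite Markov decision processes \cite{Blackwell,MV}. Making a function positive by convolving it with a positive one goes back to Poincar\'e and P\'olya; see \cite{EMT} for a related result on modules of polynomials. The minimal set argument in Appendix~\ref{ap:main} is that of the Krein--Milman theorem. Nonexistence under negative discounting is the phenomenon described by Koopmans \cite{Koopmans}.

\section{Statement of the problem}\label{sec:statement}

Let $\cV$ be a nonempty set of locally integrable functions $v:[0,\infty)\to\R^m$, called \emph{admissible inputs}. We consider the problem
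\begin{align}
&\int_0^\infty e^{-\rho t}\big(\langle c,x(t)\rangle+\langle b,v(t)\rangle\big)\dd t\to\max_{v\in\cV},\label{eq:J}\\
&x(t)=x^0(t)+\int_0^tG(t-s)\,v(s)\dd s.\label{eq:x}
\end{align}
Here $\rho\in\R$, $c\in\R^n$, $b\in\R^m$, and $x^0$ is locally integrable. The measurable matrix function $G$ satisfies $\int_0^\infty e^{-Lt}|G(t)|\dd t<\infty$ for some $L$. No relation between $L$ and $\rho$ is assumed.

The equation $\dot x=Ax+Bv$ corresponds to $G(t)=e^{At}B$. Any strongly continuous semigroup $S(t)$ on a Banach space is also covered: for an input operator $B$ on $\R^m$ and a continuous linear payoff $C$, take $n=1$ and $G(t)=CS(t)B$.

Let $J(v,T)$ be the integral in (\ref{eq:J}) taken over $[0,T]$. For two inputs $v$ and $\hat v$ put $\Delta(T)=J(v,T)-J(\hat v,T)$.

\begin{defn}
An input $v$ \emph{overtakes} $\hat v$ if $\liminf_{T\to\infty}\Delta(T)>0$. An admissible input is \emph{weakly overtaking optimal} (WOO) if no admissible input overtakes it.
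\end{defn}

This is the notion used in \cite{B15}. By Fubini's theorem,
\begin{equation}\label{eq:delta}
\Delta(T)=\int_0^Te^{-\rho\tau}\langle k(T-\tau),v(\tau)-\hat v(\tau)\rangle\dd\tau,
\quad k(s)=b+\int_0^se^{-\rho t}G^*(t)c\dd t,
\end{equation}
where $G^*$ is the transpose of $G$. We call $k$ the \emph{kernel}. It is continuous, and we fix $M>0$ such that $\int_0^\infty e^{-Ms}|k(s)|\dd s<\infty$.

For $G(t)=e^{At}B$, the integrand of $\Delta$ in (\ref{eq:delta}) is the increment of the Hamiltonian in (\ref{eq:bel}). Thus (\ref{eq:cauchy}) makes $k$ convergent, and the assumption of \cite{B15} makes it bounded. We require neither.

\section{Existence and optimality conditions}\label{sec:results}

The first assumption concerns the inputs only.

\begin{assumption}\label{a:compact}
For some $r<\rho$, the set $\cV$ is weakly compact in the space $L^1([0,\infty),e^{-rt}\dd t;\R^m)$.
\end{assumption}

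If $\rho>0$, this holds for every bounded weakly* closed subset of $L^\infty$, with any $r\in(0,\rho)$. The set $\cV$ need not be convex or invariant under shifts of time.

\begin{thm}[Existence without dominating discount]\label{t:main}
Under Assumption~\ref{a:compact}, problem (\ref{eq:J})--(\ref{eq:x}) has a WOO input.
\end{thm}
\begin{proof} See Appendix~\ref{ap:main}. \end{proof}

The main step is to show that, on any set of inputs in which overtaking occurs, it is respected by a nonconstant functional $\int_0^\infty e^{-zt}\langle q(t),v(t)\rangle\dd t$ with real $z\ge\rho$ and polynomial $q$. Such functionals are continuous, although the payoff itself may be undefined.

The theorem applies when the linear system is driven by a nonlinear one:
\begin{equation}\label{eq:nonlin}
\begin{gathered}
\int_0^\infty e^{-\rho t}\big(g(y,u,t)+\langle c,x\rangle\big)\dd t\to\max_u,\\
\dot y=f(y,u,t),\quad y(0)=y_0,\quad y(t)\in Y,\quad u(t)\in U,
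\end{gathered}
\end{equation}
where $x$ is given by (\ref{eq:x}) with $v(t)=\varphi(y(t),u(t),t)$.

\begin{cor}[Nonlinear control system]\label{c:nonlin}
Let $\rho>0$, and let $Y$ and $U$ be compact subsets of Euclidean spaces. Let $f,\varphi,g$ be bounded, measurable in $t$ and continuous in $(y,u)$. Suppose that an admissible control exists and that the sets
$$\{(f(y,u,t),\varphi(y,u,t),\eta):\ u\in U,\ \eta\le g(y,u,t)\}$$
are convex. Then problem (\ref{eq:nonlin}) has a WOO control.
\end{cor}
\begin{proof}
Let $|g|\le N$. Add a control $\theta\in[0,1]$ and replace $g$ by $\eta=g-\theta(g+N)$. This is a problem of the form (\ref{eq:J})--(\ref{eq:x}) with the input $(\varphi,\eta)$, and the sets of values of $(f,\varphi,\eta)$ are convex and compact. By Filippov's compactness theorem \cite{Cesari} on finite intervals and a diagonal argument, the admissible inputs form a bounded weakly* closed set. Theorem~\ref{t:main} gives a WOO pair $(u,\theta)$. Replacing $\theta$ by $0$ does not decrease the payoff for any $T$, so $u$ is WOO in (\ref{eq:nonlin}).
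\end{proof}

For $c=0$ this is the classical existence theorem for bounded discounted problems. More can be said when the input is chosen freely at each moment.

\begin{assumption}\label{a:free}
The set $\cV$ consists of all measurable functions with values in a nonempty compact set $V\subset\R^m$.
\end{assumption}

Since $V$ need not be convex, this includes the dynamics $\dot x=Ax+\varphi(u)$ with the integrand $e^{-\rho t}(\langle c,x\rangle+h(u))$: take $v=(\varphi(u),h(u))$.

Given vectors $p_1,\dots,p_s\in\R^m$, we say that $\hat v$ satisfies the \emph{lexicographic maximum condition} if, for almost all $t$,
\begin{equation}\label{eq:lex}
\big(\langle p_1,v-\hat v(t)\rangle,\dots,\langle p_s,v-\hat v(t)\rangle\big)\le_{\rm lex}0\quad\text{for all }v\in V.
\end{equation}
This means that the first nonzero entry, if any, is negative. Successive maximization over the compact set $V$ always gives a constant solution of (\ref{eq:lex}).

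\begin{thm}[Lexicographic maximum principle]\label{t:const}
Let Assumption~\ref{a:free} hold.

1) There are vectors $p_1,\dots,p_s$, $0\le s\le m$, depending only on the kernel, with the following property. If $\rho>0$, or if $\rho=0$ and $\co V$ is a polytope, then every admissible input satisfying (\ref{eq:lex}) is WOO. In particular, in these cases a constant WOO input exists.

2) If $\rho=0$ and $\co V$ is not a polytope, or if $\rho<0$ and $V$ is not a point, then there is a problem (\ref{eq:J})--(\ref{eq:x}) with $\int_0^\infty|G(t)|\dd t<\infty$ that has no WOO input.
\end{thm}
\begin{proof} See Appendix~\ref{ap:const}. \end{proof}

Both existence proofs use Zorn's lemma. An explicit solution is available under one more assumption. We write $\tilde v(z)=\int e^{-zt}v(t)\dd t$ for the Laplace transform. For large $z$ put
$$\Phi(z)=b+\int_0^\infty e^{-zt}G^*(t)c\dd t .$$
This is the price of the input that (\ref{eq:cauchy}) would give at a dominating discount rate $z$.

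\begin{assumption}\label{a:mero}
The function $\Phi$ extends meromorphically to a complex neighborhood of the half-line $[\rho,\infty)$.
\end{assumption}

This always holds for ordinary differential equations, where $\Phi(z)=b+B^*(z-A^*)^{-1}c$.

Let $z_1>\dots>z_{q-1}$ be the poles of $\Phi$ in $(\rho,\infty)$, let $z_q=\rho$, and let $N$ bound the orders of the poles at all these points. For $F$ meromorphic near $[\rho,\infty)$, let $\Lambda(F)$ be the following list of its Laurent coefficients. First come those of the powers $-N,\dots,-1$ at $z_1$, then the same at $z_2,\dots,z_{q-1}$, and last those of the powers $-N,\dots,0$ at $\rho$.

\begin{prop}[Explicit optimality conditions]\label{p:laurent}
Let Assumption~\ref{a:mero} hold.

1) Under Assumption~\ref{a:compact}, every input that maximizes $\Lambda(\langle\Phi,\tilde v\rangle)$ lexicographically over $\cV$ is WOO.

2) Let Assumption~\ref{a:free} hold and let $\rho\ge0$. Let $p_1,\dots,p_s$ be the list $\Lambda(\Phi)$, followed, if $\rho=0$, by the coefficient of $z$ in the expansion of $\Phi$ at $0$. Then every admissible input satisfying (\ref{eq:lex}) is WOO.

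3) If in part 2 we have $G(t)=e^{At}B$ with matrices $A$ and $B$, then a constant input is WOO if and only if it satisfies (\ref{eq:lex}).
\end{prop}
\begin{proof} See Appendix~\ref{ap:laurent}. \end{proof}

\begin{rem}
Only real eigenvalues enter these conditions. Suppose that $A$ has no eigenvalue in $[\rho,\infty)$ and Assumption~\ref{a:compact} holds. By part 1, a WOO input is obtained by valuing the state at $\psi(t)=e^{-\rho t}(\rho-A^*)^{-1}c$, however fast the oscillating modes grow. We do not claim that all nonconstant WOO inputs arise in this way.
\end{rem}

\section{Examples}\label{sec:examples}

\begin{exmp}[the oscillator of \cite{B15,CHL}]
Consider
$$\int_0^\infty(x_2+bu)\dd t\to\max,\qquad \dot x_1=x_2,\quad \dot x_2=u-x_1,\quad u\in[-1,1].$$
Here $k(s)=b+\sin s$. For $|b|\le1$ every constant control satisfies (\ref{eq:bel}). We have $\Phi(z)=b+z/(1+z^2)$, so the list in Proposition~\ref{p:laurent} is $(b,1)$. Hence the only constant WOO control is $u\equiv1$ for $b\ge0$, and $u\equiv-1$ for $b<0$.
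\end{exmp}

\begin{exmp}[an unstable cycle]
Under the assumptions of Corollary~\ref{c:nonlin}, let $c=1$ and
$$\ddot x-2\alpha\dot x+x=\varphi(y,u,t),\qquad 0<\rho<\alpha<1 .$$
The kernel oscillates with amplitude of order $e^{(\alpha-\rho)s}$, so $\hat J_x$ is unbounded. The function $\Phi(z)=1/(z^2-2\alpha z+1)$ has no real poles. By part 1 of Proposition~\ref{p:laurent}, applied as in the proof of the corollary, every solution of the convergent problem
$$\int_0^\infty e^{-\rho t}\Big(g(y,u,t)+\frac{\varphi(y,u,t)}{\rho^2-2\alpha\rho+1}\Big)\dd t\to\max$$
is WOO.
\end{exmp}

\begin{exmp}[vintage capital]
Let $v_i(t)$ be the investment in technology $i$, and let $G_i(a)$ be the net return on a unit of age $a$, including any damage that it causes. The returns may be arbitrary measurable functions of at most exponential growth, so Assumption~\ref{a:mero} can fail. Suppose that a unit flow of funds is divided among $m$ technologies. Then $V$ is a simplex, and (\ref{eq:lex}) holds at one of its vertices. By Theorem~\ref{t:const}, for every $\rho\ge0$ it is WOO to invest in one suitable technology forever, even if none of them has a present value.
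\end{exmp}

\begin{exmp}[linearity and time invariance are needed]\label{ex:sharp}
First, take a concave payoff:
$$\int_0^\infty e^{-t}\big(\min\{x_1,2x_2\}-x_3\big)\dd t\to\max,\qquad v(t)\in[0,1],$$
$$\dot x_1=2x_1+v,\quad \dot x_2=x_2,\quad \dot x_3=x_3+v,\quad x(0)=(0,1,0).$$
For $v=0$ the integrand vanishes. For $v\ne0$ it tends to $2-\int_0^\infty e^{-t}v\dd t\ge1$. So any $v\neq0$ overtakes $0$ and is overtaken by $v/2$. There is no WOO input.

Second, take the payoff $\int_0^\infty e^{-t/2}x\dd t$ with $\dot x=a(t)x+v$, $x(0)=0$, where
$$a=\dot K/K,\qquad K(t)=\exp\big((1+t)\sin\ln(1+t)\big).$$
The coefficient $a$ is bounded. Let $\cV$ consist of $0$ and the indicators of $[j,j+1]$, $j=1,2,\dots$; this set satisfies Assumption~\ref{a:compact}. The $j$th indicator gives $x=m_jK$ for large $t$, where $m_j=\int_j^{j+1}K^{-1}\dd t>0$. The numbers $m_j$ are unbounded and $\int_0^\infty e^{-t/2}K\dd t=\infty$. Hence every input is overtaken by another one.
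\end{exmp}

\appendix

\section{Proof of Theorem \ref{t:main}}\label{ap:main}

Functions on $[0,\infty)$ are extended by zero to $\R$, and $*$ denotes convolution. For a vector function $w$ put
$$\Delta_w(T)=\int\langle k(T-\tau),w(\tau)\rangle\dd\tau .$$
Then (\ref{eq:delta}) reads $\Delta=\Delta_w$ with $w=e^{-\rho t}(v-\hat v)$.

Let $\delta=\rho-r>0$, and let $\cR$ be the real convolution algebra $L^1([0,\infty),e^{\delta t}\dd t)$. For $v\in\cV$ we have $e^{-\rho t}v\in\cR^m$. The Laplace transform is injective and multiplicative on $\cR$, and the transforms are holomorphic in $\operatorname{Re}p>-\delta$.

Zeros can be divided out within $\cR$. Indeed, if $a\in\cR$, $\sigma\ge0$ and $\tilde a(\sigma)=0$, then $\tilde a(p)/(p-\sigma)$ is the transform of
\begin{equation}\label{eq:div}
\int_0^te^{\sigma(t-s)}a(s)\dd s=-\int_t^\infty e^{\sigma(t-s)}a(s)\dd s,\qquad t\ge0 .
\end{equation}
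The right side has norm at most $\|a\|_{\cR}/(\sigma+\delta)$.

Let $Q=\{w\in\cR^m:\liminf_{T\to\infty}\Delta_w(T)>0\}$. This set is convex and does not contain $0$. For $w\in Q$ define the abscissa
$$\sigma(w)=\inf\Big\{p\in\R:\int_0^\infty e^{-pT}|\Delta_w(T)|\dd T<\infty\Big\}\in[0,M].$$
The functions $\Delta_w$, $w\in Q$, are locally bounded and eventually positive. Therefore
\begin{equation}\label{eq:max}
\sigma(\alpha w+\beta w')=\max\{\sigma(w),\sigma(w')\}\qquad(w,w'\in Q,\ \alpha,\beta>0).
\end{equation}
We first prove two lemmas.

\begin{lem}\label{l:relation}
Let $w_0,\dots,w_d\in Q$ and $\sigma=\max_i\sigma(w_i)$. If $a_0,\dots,a_d\in\cR$ and $\tilde a_i(\sigma)>0$ for all $i$, then $\sum_ia_i*w_i\ne0$.
\end{lem}
\begin{proof}
Suppose that the sum vanishes. Then $\sum_ia_i*\Delta_i=0$, where $\Delta_i=\Delta_{w_i}$. For $0<\eta<\delta$ put $\pi(t)=e^{\sigma t-\eta|t|}$, $t\in\R$. For all $t$,
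$$\Big|\frac{(\pi*a_i)(t)}{\pi(t)}-\tilde a_i(\sigma)\Big|\le\int_0^\infty(e^{\eta s}-1)e^{-\sigma s}|a_i(s)|\dd s,$$
and the right side tends to $0$ with $\eta$. Fix $\eta$ so that $c_1\pi\le\pi*a_i\le c_2\pi$ for all $i$, with positive constants $c_1,c_2$.

The functions $\pi$, $a_i$ and $\Delta_i$ lie in the convolution algebra $L^1(\R,e^{-(\sigma+\eta/2)t}\dd t)$. Hence $\sum_i(\pi*a_i)*\Delta_i=0$. Splitting $\Delta_i$ into positive and negative parts, we get
$$c_1\,\pi*\sum_i\Delta_i^+\le c_2\,\pi*\sum_i\Delta_i^-\quad\text{almost everywhere.}$$
Multiply by $e^{-pt}$ with $p=\sigma-\eta/2$ and integrate. Since $0<\tilde\pi(p)<\infty$, Tonelli's theorem gives
$$c_1\sum_i\int e^{-pt}\Delta_i^+\dd t\le c_2\sum_i\int e^{-pt}\Delta_i^-\dd t .$$
The right side is finite, because each $\Delta_i^-$ is bounded and has compact support. Thus $\sigma(w_i)\le p<\sigma$ for all $i$, a contradiction.
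\end{proof}

\begin{lem}\label{l:support}
For every nonempty $S\subset Q$ there is a linear functional $\ell$ on $\cR^m$ that is nonnegative on $S$ and not identically zero on $S$. It can be chosen as a finite linear combination of values and derivatives of the components of $\tilde w$ at one point $\sigma\ge0$.
\end{lem}
\begin{proof}
Passing to the convex hull, we may assume that $S$ is convex. Put $\sigma=\sup_{w\in S}\sigma(w)\le M$.

\textbf{Choice of a basis.} Let $d$ be the largest number of elements of $S$ whose transforms are linearly independent over the field of meromorphic functions in $\operatorname{Re}p>-\delta$. Then $1\le d\le m$. Consider the nonzero $d\times d$ minors of all matrices $(\tilde w_1,\dots,\tilde w_d)$ with $w_i\in S$. Choose $w_1,\dots,w_d$ and such a minor $D$ so that its order of vanishing $\nu$ at $\sigma$ is least.

For $w\in\cR^m$, let $D_i^w$ be the same minor with $\tilde w_i$ replaced by $\tilde w$. The maximality of $d$ and Cramer's rule give
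\begin{equation}\label{eq:cramer}
D\,\tilde w=\sum_{i=1}^dD_i^w\,\tilde w_i\qquad(w\in S).
\end{equation}
By the minimality of $\nu$, the functions $f_i^w=D_i^w/D$ are holomorphic at $\sigma$ for all $w\in S$. The functionals
$$\ell_i(w)=(D_i^w)^{(\nu)}(\sigma)\big/D^{(\nu)}(\sigma)$$
are of the required form. They satisfy $\ell_i(w)=f_i^w(\sigma)$ on $S$, and $(\ell_i(w_j))$ is the identity matrix.

\textbf{No $w\in S$ has $\ell_i(w)<0$ for all $i$.} Suppose that $w$ does. Choose an open interval $I\ni\sigma$ on which all $f_i^w$ are negative and $D$ has no zeros, except possibly $\sigma$. Choose $w'\in S$ with $\sigma(w')\in I$. Then
$$\sigma'=\max\{\sigma(w),\sigma(w'),\sigma(w_1),\dots,\sigma(w_d)\}$$
lies between $\sigma(w')$ and $\sigma$, hence in $I$. The functions $f_i^{w'}$ are holomorphic at every point of $I$. So for small $\eps>0$ the element $w_0=(1-\eps)w+\eps w'$ of $S$ satisfies $f_i^{w_0}(\sigma')<0$ for all $i$. By (\ref{eq:max}), $\max_{0\le i\le d}\sigma(w_i)=\sigma'$.

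The functions $D,-D_1^{w_0},\dots,-D_d^{w_0}$ are transforms of elements of $\cR$. They vanish at $\sigma'$ to the same order, possibly zero, and their leading coefficients there have the same sign. Divide them by the corresponding power of $p-\sigma'$, using (\ref{eq:div}), and change the common sign if necessary. Then (\ref{eq:cramer}) for $w_0$ becomes
$$\sum_{i=0}^da_i*w_i=0,\qquad a_i\in\cR,\quad \tilde a_i(\sigma')>0 .$$
This contradicts Lemma~\ref{l:relation}.

\textbf{Separation.} The convex set $(\ell_1,\dots,\ell_d)(S)$ therefore misses the open negative orthant of $\R^d$. Hence there is $\lambda\ne0$ such that $\ell=\sum_i\lambda_i\ell_i$ is nonnegative on $S$. The values $\ell(w_i)=\lambda_i$ are not all zero.
\end{proof}

\subsection{Main proof}
\begin{proof}
Call a nonempty weakly compact set $Z\subset\cV$ \emph{absorbing} if it contains every admissible input that overtakes one of its elements. The set $\cV$ is absorbing. By compactness, so is the intersection of any chain of absorbing sets. Zorn's lemma gives a minimal absorbing set $Z$. Let
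$$S=\{e^{-\rho t}(v-v'):\ v,v'\in Z,\ v\text{ overtakes }v'\}\subset Q .$$

Suppose that $S\ne\emptyset$, and take $\ell$ from Lemma~\ref{l:support}. The functional $v\mapsto\ell(e^{-\rho t}v)$ is weakly continuous on $L^1(e^{-rt}\dd t)$, since the functions $t^je^{-(\sigma+\delta)t}$ are bounded. Let $Z'$ be the set of its maximizers on $Z$. It is nonempty and weakly compact. It is absorbing, because $Z$ is absorbing and $\ell\ge0$ on $S$. It differs from $Z$, because $\ell$ is not identically zero on $S$. This contradicts the minimality of $Z$.

So $S=\emptyset$. Since $Z$ is absorbing, all its elements are WOO.
\end{proof}

\section{Proof of Theorem \ref{t:const}}\label{ap:const}

\begin{proof}[Proof of part 1]
We work in the convolution algebra $L^1(\R,e^{-Mt}\dd t)$. Let $\cA$ be the set of its nonnegative elements $a$ with $\tilde a(p)<\infty$ for all $p\in(0,M]$. It is closed under addition and convolution.

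Let $P$ be the set of elements $F$ of the algebra such that $F^-\in\cA$ and $\tilde F(p)\in(0,+\infty]$ for all small $p>0$. Then
\begin{equation}\label{eq:P}
0\notin P,\qquad P+P\subset P,\qquad a*P\subset P\quad(a\in\cA,\ a\ne0).
\end{equation}
The last property follows from $(a*F)^-\le a*F^-$ and Tonelli's theorem. If $\rho\ge0$ and $v$ overtakes $\hat v$, then $\Delta\in P$.

\textbf{Construction of the prices.} Call a convex cone $C\subset\R^m$ containing $0$ \emph{unprofitable} if no finite sum
\begin{equation}\label{eq:sum}
\sum_ja_j*\langle k,\xi_j\rangle,\qquad a_j\in\cA,\quad\xi_j\in C,
\end{equation}
belongs to $P$. The cone $\{0\}$ is unprofitable, and so is the union of a chain of unprofitable cones. Let $C$ be a maximal one.

We claim that $C\cup(-C)=\R^m$. Suppose that neither $\xi$ nor $-\xi$ is in $C$, and put $h=\langle k,\xi\rangle$. By maximality there are sums $X,X'$ of the form (\ref{eq:sum}) and $a,a'\in\cA$ such that
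$$X+a*h\in P,\qquad X'-a'*h\in P .$$
Both $a$ and $a'$ are nonzero, since $C$ is unprofitable. Convolve the first function with $a'$ and the second with $a$, and add. The terms containing $h$ cancel, and (\ref{eq:P}) gives $a'*X+a*X'\in P$. This sum is of the form (\ref{eq:sum}), a contradiction.

Such a cone is lexicographic, cf.\ \cite{HW}. Indeed, if $C\ne\R^m$, there is $p_1\ne0$ with $\langle p_1,\cdot\rangle\le0$ on $C$. By the claim, $C$ contains all $\xi$ with $\langle p_1,\xi\rangle<0$. Repeating the argument in the hyperplane $p_1^\perp$, we obtain
$$C=\{\xi:\ (\langle p_1,\xi\rangle,\dots,\langle p_s,\xi\rangle)\le_{\rm lex}0\},\qquad s\le m .$$

Let $\hat v$ satisfy (\ref{eq:lex}), and suppose that $v$ overtakes it. Then $w=e^{-\rho t}(v-\hat v)$ takes values in $C$ almost everywhere, and $\Delta_w\in P$.

\textbf{The case $\rho=0$.} The lexicographic maximizers in the polytope $\co V$ form a face $V_0$. The function $w$ takes values in the polytope $\co V-V_0\subset C$. So $w=\sum_ja_j\xi_j$, where $\xi_j$ are the vertices of this polytope and $a_j:[0,\infty)\to[0,1]$ are measurable. Thus $\Delta_w$ is of the form (\ref{eq:sum}), a contradiction.

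\textbf{The case $\rho>0$.} Now $w$ is integrable. Put
$$E=\Big\{\int\theta w\dd t:\ \theta\in L^\infty\Big\},\qquad E_+=\Big\{\int\theta w\dd t:\ \theta\in L^\infty,\ \theta\ge0\Big\}.$$
An integral of lexicographically nonpositive vectors is lexicographically nonpositive, so $E_+\subset C$.

If $\theta>0$ almost everywhere, then $\int\theta w\dd t$ is interior to $E_+$ in the space $E$. Otherwise some linear functional $\ell$, nonzero on $E$ and nonnegative on $E_+$, would vanish at this point. Nonnegativity gives $\ell(w(t))\ge0$ almost everywhere, and vanishing then gives $\ell(w(t))=0$ almost everywhere. So $\ell=0$ on $E$, which is false.

Take $\pi(t)=\min\{1,e^{2Mt}\}\in\cA$ and put
$$\zeta(t)=\frac{(\pi*w)(t)}{\pi(t)}=\int_0^\infty\frac{\pi(t-\tau)}{\pi(t)}\,w(\tau)\dd\tau .$$
The weights lie in $(0,1]$. The function $\zeta$ is continuous, is constant for $t\le0$, and tends to $\int w\dd t$ as $t\to\infty$. So the closure of its range is a compact subset of the interior of $E_+$ in $E$. Cover it by finitely many simplices contained in $E_+$. This gives $\zeta=\sum_j\theta_j\xi_j$ with finitely many $\xi_j\in C$ and measurable $\theta_j:\R\to[0,1]$. Then
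$$\pi*\Delta_w=\sum_j(\pi\theta_j)*\langle k,\xi_j\rangle$$
is of the form (\ref{eq:sum}). By (\ref{eq:P}) it belongs to $P$, a contradiction.
\end{proof}

\begin{proof}[Proof of part 2]
In both constructions $n=1$ and $c=1$.

\textbf{The case $\rho=0$.} By Klee's theorem \cite{Klee}, a compact convex set in $\R^m$, $m\ge2$, is a polytope if all its two-dimensional projections are polygons. We may use a kernel that depends only on such a projection of the input. So let $m=2$ and write $v=(v^1,v^2)$.

The set $\co V$ has infinitely many extreme points, and all of them are in $V$. Choose distinct ones, $v_j$, that converge along the boundary from one side. Their limit lies in $V$, and after a translation it is $0$. The one-sided tangent at $0$ is a supporting line. Take it as the second axis, oriented towards the points $v_j$, and let $V\subset\{v^1\le0\}$. After passing to a subsequence,
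$$v_j=(-\alpha_j,\beta_j),\qquad\alpha_j\ge0,\quad\beta_j>0,\quad\sum_j\alpha_j/\beta_j\le1 .$$
Moreover $v^2\le0$ on $V\cap\{v^1=0\}$. Otherwise this side of the boundary would be a segment near $0$, and the points $v_j$ would not be extreme.

Let $\bar v$ take the values $v_j$ on consecutive intervals of lengths $1/\beta_j$. Then $\int_0^\infty|\bar v^1|\dd t\le1$, and $R(T)=\int_0^T\bar v^2\dd t$ increases to $\infty$. Take
$$k=(1,\kappa),\qquad \kappa=(1+R)^{-1/2}.$$
This corresponds to $b=(1,1)$ and the integrable function $G=(0,\dot\kappa)$.

Let $\hat v$ be admissible. If $\hat v^1<0$ on a bounded set of positive measure, replace $\hat v$ by $0$ on that set. Since $\kappa\to0$, the new input overtakes $\hat v$. Otherwise $\hat v^1=0$ and $\hat v^2\le0$ almost everywhere. Then $\bar v$ overtakes $\hat v$, because
$$\Delta(T)\ge-1+\kappa(T)R(T)\to\infty .$$

\textbf{The case $\rho<0$.} Choose $\xi$ such that $\langle\xi,\cdot\rangle$ is not constant on $V$, and choose $N>1+1/|\rho|$. Take $k(s)=(1-Ne^{-s})\xi$, which corresponds to $b=(1-N)\xi$ and $G(t)=Ne^{(\rho-1)t}\xi^*$.

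Since $k(s)\to\xi$, a change on a bounded set shows as above that a WOO input must maximize $\langle\xi,\cdot\rangle$ over $V$ almost everywhere. Compare such an input with a constant minimizer. Then $\Delta(T)$ is a positive multiple of
$$e^{|\rho|T}\int_0^Te^{-|\rho|s}(Ne^{-s}-1)\dd s,$$
which tends to $+\infty$. So there is no WOO input.
\end{proof}

\section{Proof of Proposition \ref{p:laurent}}\label{ap:laurent}

Suppose that $v$ overtakes $\hat v$. Put $y=v-\hat v$ and $F(z)=\langle\Phi(z),\tilde y(z)\rangle$, with the scalar product extended bilinearly. By (\ref{eq:delta}), for large $z$,
\begin{equation}\label{eq:F}
F(z)=(z-\rho)\int_0^\infty e^{-(z-\rho)T}\Delta(T)\dd T .
\end{equation}
Let $z_*$ be the largest pole of $F$ in $(\rho,\infty)$, or $z_*=\rho$ if there is none.

Landau's theorem \cite[Ch.~II, \S5]{Widder} states that the Laplace transform of an eventually nonnegative function is singular at its abscissa of convergence, if that is finite. Hence the integral converges and (\ref{eq:F}) holds for all $z>z_*$. Since $\Delta$ is locally bounded and $\liminf\Delta>0$, we obtain
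\begin{equation}\label{eq:sign}
\lim_{z\downarrow z_*}F(z)=+\infty\ \text{ if }z_*>\rho,\qquad
\liminf_{z\downarrow\rho}F(z)>0\ \text{ if }z_*=\rho .
\end{equation}

\begin{proof}[Proof of part 1]
Here $\tilde y$ is holomorphic in $\operatorname{Re}z>r$, so $F$ is meromorphic at $\rho$ too. By (\ref{eq:sign}), $\Lambda(F)>_{\rm lex}0$. So an input that is overtaken cannot be a lexicographic maximizer.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\hat v$ satisfy (\ref{eq:lex}). We derive a contradiction with (\ref{eq:sign}). Note that $\tilde y$ is holomorphic in $\operatorname{Re}z>0$, and $\tilde y(z)=O(1/z)$ as $z\downarrow0$.

Suppose first that all vectors of the list are orthogonal to $y(t)$ almost everywhere. Then $z_*=\rho$ and $F(z)\to0$ as $z\downarrow\rho$, contrary to (\ref{eq:sign}).

Otherwise let $p$ be the first vector of the list without this property, say the coefficient of $(z-z_i)^j$. The earlier vectors annihilate $\tilde y$, so $z_*\le z_i$. By (\ref{eq:lex}), $\langle p,y(t)\rangle\le0$ almost everywhere. Therefore $Y(z)=\langle p,\tilde y(z)\rangle$ is negative and nondecreasing for $z>0$.

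If $z_i>0$, then $F(z)=(z-z_i)^j(Y(z_i)+o(1))$ near $z_i$, contrary to (\ref{eq:sign}). If $z_i=\rho=0$ and $j=1$, then $F(z)=zY(z)+O(z)$, again contrary to (\ref{eq:sign}).

There remains the case $z_i=\rho=0$, $j\le0$. Let $p'$ be the next vector of the list. Then
$$F(z)=z^j\big(Y(z)+z\langle p',\tilde y(z)\rangle+O(z)\big).$$
Fix a lexicographic maximizer $v_0\in V$. Every vector of the list is orthogonal to $\hat v(t)-v_0$ for almost all $t$. Let $V'$ be the compact set of those $\xi\in V-v_0$ that are orthogonal to all vectors preceding $p$. Then $v(t)-v_0\in V'$ almost everywhere.

On $V'$ we have $\langle p,\xi\rangle\le0$, and equality implies $\langle p',\xi\rangle\le0$. Put $\eta=|Y(1)|/2$. By compactness there is a constant $N_1\ge0$ such that
$$\langle p',\xi\rangle\le\eta-N_1\langle p,\xi\rangle\qquad(\xi\in V').$$
Hence, for small $z>0$,
$$z^{-j}F(z)\le(1-N_1z)Y(z)+\eta+O(z)\le(1-N_1z)Y(1)+\eta+O(z)<0 .$$
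This contradicts (\ref{eq:sign}).
\end{proof}

\begin{proof}[Proof of part 3]
Sufficiency is part 2. Let a constant $\hat v$ violate (\ref{eq:lex}) at $v_1\in V$. The function $h(s)=\langle k(s),v_1-\hat v\rangle$ is a quasi-polynomial with the rational transform
$$\tilde h(p)=\langle\Phi(\rho+p),v_1-\hat v\rangle/p .$$
The violation means that one of the following holds:
\begin{enumerate}
\item[(i)] the largest real pole $\mu$ of $\tilde h$ is nonnegative and has a positive leading coefficient;
\item[(ii)] $\rho=0$, $\tilde h$ has no poles in $[0,\infty)$, and $\tilde h(0)>0$.
\end{enumerate}

For a pair of poles $\alpha\pm i\omega$ with $\omega>0$, let $\tau$ be half the period of $e^{i\omega t}$. The positive measure with mass $1$ at $0$ and mass $e^{\alpha\tau}$ at $\tau$ has a transform vanishing at both poles. Convolve the indicator of $[0,1]$ with these measures, counting multiplicities. We obtain a bounded, compactly supported, nonzero function $a\ge0$ such that $\tilde h\tilde a$ has only real poles. For large $T$, $(h*a)(T)$ is then a quasi-polynomial with real exponents.

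In case (i) its leading term is a positive multiple of $T^de^{\mu T}$ with $d\ge0$. We put $\theta=\eps e^{\rho t}a$, with $\eps>0$ so small that $\theta\le1$. In case (ii) it decays exponentially, and $\int h*a\dd t=\tilde h(0)\tilde a(0)>0$. We put $\theta(t)=\int_0^ta(s)\dd s/\tilde a(0)$. In both cases $0\le\theta\le1$ and
$$\liminf_{T\to\infty}\int_0^Te^{-\rho t}h(T-t)\theta(t)\dd t>0 .$$

The quasi-polynomials $t\mapsto e^{-\rho t}h(T-t)$, $T\ge0$, span a finite-dimensional space. Divide $[0,\infty)$ into intervals of length $\gamma$. By Lyapunov's convexity theorem \cite{Cesari}, each interval contains a measurable set whose indicator has the same integrals as $\theta$ over that interval against all functions of this space. Let $v=v_1$ on these sets and $v=\hat v$ elsewhere. Then $\Delta(T)$ differs from the last integral by at most $\gamma\max_{[0,\gamma]}|h|$. For small $\gamma$ the input $v$ overtakes $\hat v$.
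\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} S.~M. Aseev and A.~V. Kryazhimskiy. The Pontryagin maximum principle and transversality conditions for a class of optimal control problems with infinite time horizons. \emph{SIAM J. Control Optim.}, 43:1094--1119, 2004.

\bibitem{AV} S.~M. Aseev and V.~M. Veliov. Another view of the maximum principle for infinite-horizon optimal control problems in economics. \emph{Russian Math. Surveys}, 74:963--1011, 2019.

\bibitem{Balder} E.~J. Balder. An existence result for optimal economic growth problems. \emph{J. Math. Anal. Appl.}, 95:195--213, 1983.

\bibitem{Baum} R.~F. Baum. Existence theorems for Lagrange control problems with unbounded time domain. \emph{J. Optim. Theory Appl.}, 19:89--116, 1976.

\bibitem{B15} A.~O. Belyakov. Necessary conditions for infinite horizon optimal control problems revisited. arXiv:1512.01206, 2015.

\bibitem{B19} A.~O. Belyakov. On a sufficient condition for infinite horizon optimal control problems. arXiv:1909.07379, 2019.

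\bibitem{Blackwell} D. Blackwell. Discrete dynamic programming. \emph{Ann. Math. Statist.}, 33:719--726, 1962.

\bibitem{Brock} W.~A. Brock. On existence of weakly maximal programmes in a multi-sector economy. \emph{Rev. Econ. Stud.}, 37:275--280, 1970.

\bibitem{BH} W.~A. Brock and A. Haurie. On existence of overtaking optimal trajectories over an infinite time horizon. \emph{Math. Oper. Res.}, 1:337--346, 1976.

\bibitem{CHL} D.~A. Carlson, A.~B. Haurie, and A. Leizarowitz. \emph{Infinite Horizon Optimal Control}. Springer, 2nd edition, 1991.

\bibitem{Cesari} L. Cesari. \emph{Optimization: Theory and Applications}. Springer, 1983.

\bibitem{DK} A.~V. Dmitruk and N.~V. Kuz'kina. Existence theorem in the optimal control problem on an infinite time interval. \emph{Math. Notes}, 78:466--480, 2005.

\bibitem{EMT} M. Einsiedler, R. Mouat, and S. Tuncel. When does a submodule of $(\R[x_1,\dots,x_k])^n$ contain a positive element? \emph{Monatsh. Math.}, 140:267--283, 2003.

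\bibitem{HW} M. Hausner and J.~G. Wendel. Ordered vector spaces. \emph{Proc. Amer. Math. Soc.}, 3:977--982, 1952.

\bibitem{Kh11} D.~V. Khlopin. The transversality conditions in infinite horizon problems and the stability of adjoint variable. arXiv:1108.2562, 2011.

\bibitem{Kh19} D.~V. Khlopin. Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions. arXiv:1910.12092, 2019.

\bibitem{Klee} V. Klee. Some characterizations of convex polyhedra. \emph{Acta Math.}, 102:79--107, 1959.

\bibitem{Koopmans} T.~C. Koopmans. On the concept of optimal economic growth. In \emph{The Econometric Approach to Development Planning}. North-Holland, 1965.

\bibitem{MV} B.~L. Miller and A.~F. Veinott, Jr. Discrete dynamic programming with a small interest rate. \emph{Ann. Math. Statist.}, 40:366--370, 1969.

\bibitem{Widder} D.~V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

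\end{thebibliography}

\end{document}
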